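# Convex approximations for single-constraint mixed-integer recourse models with arbitrary batch sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer recourse models in which a single random shortage is covered by continuous production and by batches, all in unlimited supply and at positive cost. Van der Vlerk bounded the error of convex approximations when the value function is semi-periodic. We remove this condition. For any number of batches with arbitrary positive real sizes and costs, and for any demand with finite mean and a density $f$ of bounded variation, there is a continuous simple recourse approximation with uniform error at most $100\,q_1W|\Delta|f$. Here $q_1$ is the cost of a batch with lowest unit cost, $W$ is the largest batch size, and $|\Delta|f$ is the total variation of $f$. The bound is optimal up to the numerical factor. With two recourse constraints, no bound that depends only on the magnitude of the coefficients and on the total variations can tend to zero with the latter.

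**Key words:** mixed-integer recourse, convex approximation, total variation, knapsack value function

**Mathematics Subject Classification:** 90C15, 90C11

## 1. Introduction

This paper is about the two-stage problem

$$\min_{x\in X}\ cx+Q(Tx),$$

where

$$Q(x):=\mathbb E_\omega[v(\omega-x)],\qquad x\in\mathbb R,$$

and, for $s\in\mathbb R$,

$$\begin{array}{lll}v(s):=&\min_y&\tilde qy\\ &\text{s.t.}&\tilde wy\ge s\\ &&y\in C,\quad y\in\mathbb R_+^{m-m'}\times\mathbb Z_+^{m'}.\end{array}$$

There is one recourse constraint, and the set $C$ describes possible side constraints. One may think of $Tx$ as planned production and of $\omega$ as demand. The integer variables then count the batches that are bought to cover a shortage. We assume throughout that $\omega$ has a finite mean. If it has a probability density function (pdf) $f$, then $|\Delta|f$ denotes the total variation of $f$.

The recourse function $Q$ is usually not convex. Van der Vlerk [13, Theorem 3.1 and Remark 3.2] constructed convex approximations with uniform error at most

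$$\tfrac14\,p\,v(p)\,|\Delta|f .$$

He assumed that $v$ vanishes exactly on $(-\infty,0]$ and is *semi-periodic*, meaning that $v(s+p)=v(s)+v(p)$ for all $s\ge0$. Two batch sizes are enough to violate the second condition.

Later work went in two directions. For simple integer recourse, the factor $1/4$ was lowered to $1/16$ in [9], and higher-order bounds were given in [12]. For general mixed-integer recourse with an integer recourse matrix, bounds proportional to the total variation are known for the shifted LP-relaxation [8] and for generalized $\alpha$-approximations [11]. Their dependence on the costs was made explicit in [10].

These general bounds use the fact that $v$ becomes semi-periodic far from the origin, so their constants depend on the arithmetic of the coefficients. This dependence is real. In Example 3.1 there are two batches, with sizes and costs between 1 and 2, and the error of both approximations stays away from zero while $|\Delta|f\to0$.

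Two recent papers are also related. Kryeziu [6] bounds the error of a given approximation in terms of its residual, which leaves open how small that residual can be made. Ligthart [7] proves convexity of integer programming value functions on translates of a lattice, whose spacing again depends on the integer matrix.

We show that for one constraint neither periodicity nor rationality is needed. Under assumptions (i) and (ii) of Section 2, we construct a convex approximation with error at most

$$100\,\Gamma\,W\,|\Delta|f .$$

For the models of [13] one has $W=p$ and $\Gamma=v(p)$. For models with positive costs and no side constraints, $W$ is the largest batch size and $\Gamma$ is the cost of a batch with lowest unit cost. The bound does not involve the number of batches, determinants, or differences between unit costs. The gain lies in this generality and uniformity. For semi-periodic $v$, the known factor $1/16$ remains preferable (Remark 3.1).

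In Section 2 we prove that the moving average of $v$ has an approximate supporting line at every point. Section 3 turns these lines into a convex approximation, gives lower bounds, and derives a simple recourse representation. Consequences for the first-stage problem are in Section 4, and Section 5 concludes.

## 2. Structure of the second-stage value function

The function $v$ is non-decreasing. We assume that it is finite, with the minimum attained, and that the following holds.

(i) $v(s)=0$ if $s\le0$, and $v(s)>0$ otherwise.

(ii) There are *batches* with sizes $w_j>0$ and costs $q_j>0$, $j=1,\dots,n$, and a number $W\ge\max_jw_j$, such that
$$v(s)\le q_j+v(s-w_j),\qquad s\in\mathbb R,\ j=1,\dots,n,$$
and for each $s>W$ equality holds for some $j$.

We number the batches so that $\lambda:=q_1/w_1=\min_jq_j/w_j$, and define

$$\Gamma:=\max\Big\{q_1,\ \sup_s\big(\lambda s-v(s)\big)\Big\}.$$

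Repeated use of (ii) gives, for every $s$, a vector $z\in\mathbb Z_+^n$ with

$$s-wz\le W,\qquad v(s)=v(s-wz)+qz. \tag{1}$$

Hence $v(s)\ge\lambda(s-W)$, and $q_1\le\Gamma\le\lambda W$.

**Example 2.1** Under (i), each of the following classes satisfies (ii).

(a) *Semi-periodic models.* Take $n=1$, $w_1=W=p$ and $q_1=v(p)$. Then $\Gamma=v(p)$.

(b) *Models whose side constraints involve only a group of variables with total output at most $L\ge0$.* Call the other variables free. By (i) their costs are non-negative, and positive if their output is positive. Free variables without positive output can be deleted.

Take the free integer variables as batches. If a free continuous variable has a lower unit cost than all of them, add a fixed amount of the cheapest such variable as batch 1. Put $W=\max\{L+w_1,\max_jw_j\}$. The inequality in (ii) is clear.

For $s>W$, an optimal solution either contains a batch or obtains more than $w_1$ from free continuous variables. In the first case we remove that batch. In the second case we remove $w_1$ units of continuous output, which saves at least $q_1$. Either way equality follows.

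(c) *Models without side constraints.* If a continuous variable has the lowest unit cost, then $v$ is a multiple of $s^+$ and already convex. Otherwise (b) applies with $L=0$ and $W=\max_jw_j$. Since $v(s)\ge\lambda s$, we have $\Gamma=q_1$. ◁

By scaling we may assume that $w_1=q_1=1$, so that $1\le\Gamma\le W$. All lemmas use this normalization. Let $\psi(s):=v(s)-s$, and let $\bar q:=q-w\ge0$ be the vector of reduced costs. Then $\psi\ge-\Gamma$ and

$$\psi(s+wz)\le\psi(s)+\bar qz,\qquad \psi(s-\sigma)\le\psi(s)+\sigma \tag{2}$$

for $z\in\mathbb Z_+^n$ and $\sigma\ge0$. In particular $\psi(s+1)\le\psi(s)$, so $\psi\le1$ on $[-1,\infty)$. The moving average

$$M(t):=\int_{t-1}^t\psi(s)\,ds$$

is continuous and non-increasing, and $-\Gamma\le M(t)\le M(0)=1/2$ for $t\ge0$.

**Example 2.2** For a positive integer $k$, take two batches of sizes $1$ and $1+1/k$, each with cost equal to its size, and no other variables. The attainable outputs are $j+i/k$ with integers $0\le i\le j$.

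Let $s$ be uniform on $(j,j+1]$, where $0\le j<k$. With probability $j/k$ it lies in $(j,j+j/k]$, where $0\le\psi(s)<1/k$. Otherwise $\psi(s)$ is uniform on $[0,1-j/k)$. Thus $M(t)$ is close to $(1-t/k)^2/2$ on $[0,k]$. It takes arbitrarily long to settle, but it does so along a nearly convex curve. ◁

We will show that this near convexity is general. Write $\equiv$ for congruence modulo 1, and set

$$U_t(\theta):=\min\{\psi(s):s\le t,\ s\equiv\theta\}.$$

The minimum is attained in $(t-1,t]$. Hence $M(t)=\int U_t$, where an integral without limits is taken over one period.

By (2), $U_t$ belongs to the class $\mathcal U$ of 1-periodic functions $u$ for which $u(\theta)+\theta$ is non-decreasing. Every $u\in\mathcal U$ is bounded and measurable, and satisfies $\int u\le\inf u+1/2$ and

$$u(\theta-\eta)\le u(\theta-\rho)+2\eta,\qquad|\rho|\le\eta. \tag{3}$$

We write $u\preceq_\eta u'$ if $u(\theta-\eta)\le u'(\theta)+2\eta$ for all $\theta$. This implies $\int u\le\int u'+2\eta$.

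A *convex step* is an operator

$$Su(\theta):=\inf_{x\in I}\{u(\theta-x)+\gamma(x)\},$$

where $I$ is a compact interval containing 0, and $\gamma:I\to\mathbb R_+$ is convex with $\gamma(0)=0$. It maps $\mathcal U$ to itself and preserves both $\le$ and $\preceq_\eta$. Its *gain* is

$$G_S(u):=\int(u-Su).$$

Since $\inf u\le Su\le u$, the gain lies in $[0,1/2]$.

The next lemma says that one convex step cannot increase the gain of another. It is a form of the entropy inequality for scalar conservation laws, and the proof uses a monotone difference scheme in the spirit of [1].

**Lemma 2.1** *If $S$ and $S'$ are convex steps and $u\in\mathcal U$, then $G_S(S'u)\le G_S(u)$.*

PROOF. Fix $d>0$ and put $Du(\theta):=u(\theta)-u(\theta-d)$. For $\beta\ge0$ define the elementary operators

$$P^\pm_\beta u(\theta):=\min\{u(\theta),\,u(\theta\mp d)+\beta\}.$$

They commute, and their gains are $\int(u-P_\beta^\pm u)=\int(\pm Du-\beta)^+$. From $P_\beta^+u=u-(Du-\beta)^+$ we get

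$$DP_\beta^+u(\theta)=\min\{Du(\theta),\beta\}+\max\{Du(\theta-d),\beta\}-\beta .$$

A convex function $\chi$ satisfies $\chi(x+y-\beta)\le\chi(x)+\chi(y)-\chi(\beta)$ whenever $x\le\beta\le y$. By periodicity,

$$\int\chi(DP^+_\beta u)\le\int\Big[\chi(\min\{Du,\beta\})+\chi(\max\{Du,\beta\})-\chi(\beta)\Big]=\int\chi(Du).$$

Reflecting $\theta$ gives the same inequality for $P_\beta^-$. With $\chi(x)=(\pm x-\beta')^+$, it follows that no elementary operator increases the gain of another.

The gain of a product $P_k\cdots P_1$ at $u$ equals $\sum_iG_{P_i}(P_{i-1}\cdots P_1u)$. Since the operators commute, the asserted inequality therefore holds for any two products of elementary operators.

Let $S_d$ be obtained from $S$ by restricting $x$ to $I\cap d\mathbb Z$. Moving away from 0 in either direction, the increments of $\gamma$ along this grid are non-negative and non-decreasing. Hence $S_d$ is the product of the operators $P_\beta^\pm$ with these increments as costs. Define $S_d'$ in the same way. Then

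$$G_{S_d}(S_d'u)\le G_{S_d}(u).$$

Rounding $x$ towards 0 does not increase $\gamma$. So (3) gives $Su\le S_du\preceq_dSu$ for all $u\in\mathcal U$, and likewise for $S'$. Consequently $\int S_du$, $\int S'_du$ and $\int S_dS'_du$ are within $4d$ of $\int Su$, $\int S'u$ and $\int SS'u$, respectively. Now let $d\to0$. □

Next we show that $U_t$ evolves in $t$ almost by convex steps. For an integer $N\ge2$, an *$N$-block* is a vector $z\in\mathbb Z_+^n$ with $1\le\sum_jz_j\le N-1$ such that $wz$ is within $1/N$ of an integer. List the $N$-blocks as $z^1,z^2,\dots$. Put $\tau_i:=wz^i>0$ and $\pi_i:=\bar qz^i\ge0$, and choose $\varepsilon_i\equiv\tau_i$ with $|\varepsilon_i|\le1/N$. For $h\ge0$, let

$$S_h^Nu(\theta):=\inf\{u(\theta-\varepsilon y)+\pi y:\ \tau y\le h,\ y\ge0\}.$$

Here $y$ is a real vector, so blocks may be used fractionally.

This is a convex step, with $\gamma(x)=\min\{\pi y:\varepsilon y=x,\ \tau y\le h,\ y\ge0\}$. Splitting $y$ proportionally shows that $S^N_{h+h'}=S^N_hS^N_{h'}$. By Lemma 2.1, the non-increasing function $h\mapsto\int S_h^Nu$ is then midpoint convex. Hence

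$$h\mapsto\int S^N_hu\quad\text{is convex on }[0,\infty). \tag{4}$$

The second part of the following lemma is an approximate version of the pigeonhole argument familiar from Gomory's group relaxation [3].

**Lemma 2.2** *Let $N\ge2$ and $h\ge0$.*

*(a) For every $t$, $\ U_{t+h}\preceq_{2/N}S_h^NU_t$.*

*(b) If $t\ge(N-1)W$, then $S_h^NU_t\preceq_{1/N}U_{t+h}$.*

PROOF. (a) Fix $\theta$ and a point $x$ in the domain of $\gamma$. The linear program defining $\gamma(x)$ has two constraints, so it has an optimal solution $y$ with at most two non-zero components. Thus $\rho:=\varepsilon(y-\lfloor y\rfloor)$ satisfies $|\rho|\le2/N$.

Choose $s\le t$ with $s\equiv\theta-x$ and $\psi(s)=U_t(\theta-x)$. The point $s+\tau\lfloor y\rfloor$ is at most $t+h$ and is congruent to $\theta-\rho$. By (2),

$$U_{t+h}(\theta-\rho)\le\psi(s)+\pi\lfloor y\rfloor\le U_t(\theta-x)+\gamma(x).$$

Apply (3) and take the infimum over $x$.

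(b) Choose $s\le t+h$ with $s\equiv\theta$ and $\psi(s)=U_{t+h}(\theta)$. By (3) it suffices to find $\rho$ with $|\rho|\le1/N$ and $S_h^NU_t(\theta-\rho)\le\psi(s)$. If $s\le t$, take $\rho=0$.

Suppose that $s>t$, and take $z$ as in (1). A list of $N-1$ batches has $N$ partial sums of sizes, counting the empty sum. Two of these are within $1/N$ of each other modulo 1, so the list contains an $N$-block. Removing blocks repeatedly, we obtain

$$z=z'+z^{i_1}+\dots+z^{i_k},$$

where $z'\in\mathbb Z_+^n$ consists of at most $N-2$ batches.

Put $s_0:=s-wz+wz'$ and $s_l:=s_0+\tau_{i_1}+\dots+\tau_{i_l}$. Then $s_0\le(N-1)W\le t<s=s_k$. Hence $t=s_l+\alpha\tau_{i_{l+1}}$ for some $l<k$ and $\alpha\in[0,1)$.

Let $y$ consist of the blocks $i_{l+2},\dots,i_k$ and a fraction $1-\alpha$ of block $i_{l+1}$. Put $\rho:=\alpha\varepsilon_{i_{l+1}}$. Then $\tau y=s-t\le h$ and $s_l+\varepsilon y\equiv\theta-\rho$. By (2) and (1),

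$$S_h^NU_t(\theta-\rho)\le\psi(s_l)+\pi y\le\psi(s-wz)+\bar qz=\psi(s).\qquad\square$$

Together with (4), this shows that $M$ is within $O(W/K)$ of a convex function on each half-line $[K,\infty)$. Integrating such errors would cost a logarithmic factor. To avoid it, we also control $M$ to the left of $K$, by applying Lemma 2.1 to two different values of $N$. From now on,

$$\kappa:=\Gamma W.$$

**Lemma 2.3** *For every $r>0$ there are an affine function $\ell_r$ and a non-increasing function $\nu_r\ge0$ on $(0,\infty)$, vanishing on $[r,\infty)$, such that*

$$\ell_r(r)\ge M(r)-\frac{12\kappa}r,\qquad \ell_r\le M+\nu_r\ \text{ on }(0,\infty),\qquad\int_0^\infty\nu_r\le20\kappa .$$

PROOF. If $r<2W$, take $\ell_r=-\Gamma$ and $\nu_r=0$. This works because $M(r)+\Gamma\le3\Gamma/2$.

Let $r\ge2W$ and $K:=r/2$. For $t\ge W$ put $N(t):=\lfloor t/W\rfloor+1$. Then $N(t)\ge2$, $(N(t)-1)W\le t$ and $1/N(t)\le W/t$. Abbreviate

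$$S_h:=S_h^{N(K)},\qquad G:=G_{S_K},\qquad J(h):=\int S_hU_K .$$

The function $J$ is convex by (4). Lemma 2.2 gives

$$J(h)-2W/K\le M(K+h)\le J(h)+4W/K,\qquad h\ge0 .$$

Let $-\mu$ be a subgradient of $J$ at $K$. Then $\mu K\le J(0)-J(K)=G(U_K)$. Define

$$\ell_r(t):=J(K)-\mu(t-2K)-2W/K .$$

Then $\ell_r\le M$ on $[K,\infty)$, and $\ell_r(r)\ge M(r)-6W/K=M(r)-12W/r$.

For $0<t\le K$ we claim that

$$G(U_t)\ge G(U_K)-6W/t. \tag{5}$$

If $t<W$, this holds because gains lie in $[0,1/2]$. If $t\ge W$, put $u:=S^{N(t)}_{K-t}U_t$. Lemma 2.2(a) gives $\int U_K\le\int u+4W/t$. Lemma 2.2(b) gives $S_Ku\preceq_{1/N(t)}S_KU_K$, and so $\int S_Ku\le\int S_KU_K+2W/t$. Thus $G(U_K)\le G(u)+6W/t$. Since $G(u)\le G(U_t)$ by Lemma 2.1, the claim follows.

Now let $0<h\le t\le K$. Using Lemma 2.2(a), (4) and (5) in turn, we find

$$M(t)-M(t+h)\ \ge\ G_{S_h}(U_t)-\frac{4W}K\ \ge\ \frac hK\,G(U_t)-\frac{4W}K\ \ge\ \mu h-\frac{10W}K .$$

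From $t<K$ one reaches $K$ in $\lceil\log_2(K/t)\rceil$ such steps. Adding these inequalities and using $M(K)\ge\ell_r(K)$ gives $M(t)\ge\ell_r(t)-\nu_r(t)$, where

$$\nu_r(t):=\frac{10W}K\lceil\log_2(K/t)\rceil,\qquad0<t<K .$$

Set $\nu_r=0$ on $[K,\infty)$. Its integral is $10W\sum_{j\ge0}2^{-j}=20W\le20\kappa$. □

## 3. The recourse function and its approximations

### 3.1 Two estimates

We will replace $v$ by a convex function $\hat v$, and $Q$ by the convex function

$$\hat Q(x):=\mathbb E_\omega[\hat v(\omega-x)],\qquad x\in\mathbb R .$$

The error is governed by a primitive of $v-\hat v$. This is standard; compare [6, 9]. By the *oscillation* of a function we mean its supremum minus its infimum.

**Lemma 3.1** *Suppose that $v-\hat v$ is bounded and has a primitive with oscillation at most $\rho$. If $\omega$ has a pdf $f$ of bounded variation, then $|Q(x)-\hat Q(x)|\le\frac\rho2|\Delta|f$ for all $x$.*

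PROOF. Choose the primitive $R$ so that $|R|\le\rho/2$. The pdf tends to 0 at $\pm\infty$, so integration by parts gives $Q(x)-\hat Q(x)=-\int_{\mathbb R}R(s-x)\,df(s)$. □

Averaging over one unit removes the local fluctuations of $v$; for simple integer recourse this goes back to [5]. Let

$$\bar v(s):=\int_{s-1/2}^{s+1/2}v(t)\,dt=s+M(s+\tfrac12).$$

**Lemma 3.2** *For all $s$, $\ 0\le\int_{-\infty}^s(\bar v-v)\le1/8$.*

PROOF. The integral equals

$$\int_0^{1/2}\!\!\int_0^x\big(v(s+y)-v(s-y)\big)\,dy\,dx .$$

The integrand lies in $[0,1]$, because $v$ is non-decreasing and $v(t+1)\le v(t)+1$. □

**Remark 3.1** If $v$ is semi-periodic with $p=v(p)=1$, then $\bar v$ has derivative $\min\{v(s+1/2),1\}$ almost everywhere, so it is convex. Taking $\hat v=\bar v$ and undoing the scaling gives the error bound $p\,v(p)|\Delta|f/16$. This is not new: it also follows by combining [9] with [13, Lemma 2.1].

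### 3.2 Construction and error bound

In general $\bar v$ is not convex, and we replace $M$ by a convex least squares fit. The description of such a fit by its twice integrated residual is due to Groeneboom, Jongbloed and Wellner [4]. Its use for bounding primitives appears in [2]. We prove the facts that we need.

**Lemma 3.3** *There is a convex non-increasing function $\varphi:(0,\infty)\to[-\Gamma,2\Gamma]$ such that*

$$-120\kappa\le\int_0^t(M-\varphi)\le52\kappa,\qquad t>0. \tag{6}$$

PROOF. We first work on a bounded interval $(0,t^*)$. Let $\varphi$ be the projection of $M$ onto the closed cone of convex functions in $L^2(0,t^*)$, and put $e:=M-\varphi$. Then $\langle e,\varphi\rangle=0$, and $\langle e,g\rangle\le0$ for every $g$ in the cone. Define

$$E(t):=\int_0^te(s)\,ds,\qquad H(t):=-\int_0^t(t-s)e(s)\,ds,$$

so that $H'=-E$.

*Step 1: structure of the fit.* Testing with $g(s)=(t-s)^+$ gives $H\ge0$. Testing with affine functions shows that $H$ and $E$ vanish at $t^*$, as they do at 0. Hence $E$ vanishes at every zero of $H$.

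Let $I$ be a compact interval on which $H>0$, and put $g(s):=\int_I(t-s)^+\varphi''(dt)$. Then $\varphi-g$ is convex, so

$$0\ge\langle e,\varphi-g\rangle=\int_IH\,d\varphi''.$$

Therefore $\varphi$ is affine on each component $(a,b)$ of $\{H>0\}$.

Fix such a component, and extend $\varphi$ continuously to its endpoints. Since $H$ and $E$ vanish at $a$ and $b$,

$$\int_a^r(r-s)e(s)\,ds=\int_r^b(s-r)e(s)\,ds=-H(r)\le0,\qquad a<r<b. \tag{7}$$

It suffices to prove (6) for $t\in(a,b)$.

*Step 2: an upper bound for $e$.* For $r\in(a,b)$, the function $l_r:=\ell_r-\varphi$ is affine on $[a,b]$. By Lemma 2.3,

$$l_r\le e+\nu_r,\qquad l_r(r)\ge e(r)-12\kappa/r .$$

If $l_r$ is non-decreasing, then $e\ge l_r(r)$ on $[r,b]$, and (7) gives $l_r(r)\le0$. Otherwise $e+\nu_r\ge l_r(r)$ on $(a,r]$, and (7) gives

$$l_r(r)\le2\int_0^1(1-x)\,\nu_r\big(a+(r-a)x\big)\,dx\le2\int_0^1\nu_r(rx)\,dx\le\frac{40\kappa}r .$$

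In both cases, and by continuity also at $b$,

$$e(r)\le52\kappa/r,\qquad a<r\le b. \tag{8}$$

*Step 3: an upper bound for $E$.* By (8), $E(t)\le E(s)+52\kappa\ln(t/s)$ for $a<s<t$. Average this over $s\in(a,t)$. The average of $E$ is $-H(t)/(t-a)\le0$. The average of $\ln(t/s)$ is at most its average over $(0,t)$, which is 1. Hence $E(t)\le52\kappa$.

*Step 4: a lower bound for $E$.* Since $E(b)=0$, (8) gives

$$E(t)\ge-52\kappa\ln(b/t).$$

This is at least $-120\kappa$ if $t\ge b/10$.

Suppose that $a<t<b/10$. By the last inequality and Step 3,

$$\int_{b/4}^{b/2}e=E(b/2)-E(b/4)\ge-52(1+\ln2)\kappa .$$

So some $r\in[b/4,b/2]$ has $e(r)\ge-353\kappa/b$. For this $r$,

$$l_r(r)\ge-401\kappa/b,\qquad l_r(b)\le e(b)\le52\kappa/b .$$

For $s\in[a,r]$ we have $r-s\le b-r$, and therefore

$$l_r(s)\ge\min\{l_r(r),\,2l_r(r)-l_r(b)\}\ge-854\kappa/b .$$

It follows that

$$E(t)\ge\int_a^t(l_r-\nu_r)\ge-85.4\kappa-20\kappa\ge-120\kappa .$$

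This proves (6) on $(0,t^*)$.

*Step 5: bounds for $\varphi$, and the limit.* Consider an interior zero of $H$, or an endpoint of a component. There $H=H'=0$, and $H''=\varphi-M$ is continuous, one-sidedly at $0$ and $t^*$. Since $H\ge0$, we get $\varphi\ge M\ge-\Gamma$ at such points. As $\varphi$ is affine on each component, $\varphi\ge-\Gamma$ everywhere.

If $b>0$ is a zero of $H$, then $\varphi$ and $M$ have the same mean over $(0,b)$, and this mean is at most $1/2$. If such zeros accumulate at 0, it follows that $\varphi(0+)\le1/2$. Otherwise some $(0,b)$ is a component, and $\varphi(0+)\le1-\varphi(b)\le1+\Gamma$. The same argument applies at $t^*$. By convexity, $\varphi\le1+\Gamma\le2\Gamma$.

The fits are thus convex and uniformly bounded. Along some sequence $t^*\to\infty$ they converge pointwise on $(0,\infty)$. The limit satisfies (6) by dominated convergence. It is convex and bounded on a half-line, hence non-increasing. □

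We can now state the main result, in the original units.

**Theorem 3.1** *Let $v$ satisfy (i) and (ii). There is a convex function $\hat v$, depending only on $v$, that vanishes on a left half-line, satisfies $|v-\hat v|\le3\Gamma$, and has the following property. If $\omega$ has a finite mean and a pdf $f$ of bounded variation, then*

$$|Q(x)-\hat Q(x)|\le\Gamma\min\{3,\ 100\,W|\Delta|f\},\qquad x\in\mathbb R .$$

PROOF. Assume first that $w_1=q_1=1$, and take $\varphi$ from Lemma 3.3. Let $\tilde\varphi$ agree with $\varphi$ on $[6\Gamma,\infty)$, and with a tangent of $\varphi$ at $6\Gamma$ on $(-\infty,6\Gamma]$. Because $\varphi$ takes values in $[-\Gamma,2\Gamma]$, this tangent has slope in $[-1/2,0]$, and $-\Gamma\le\tilde\varphi\le2\Gamma$ on $[0,\infty)$. Define the convex function

$$\hat v(s):=\big(s+\tilde\varphi(s+\tfrac12)\big)^+ .$$

For $s\ge-1/2$, both $v(s)-s$ and $\hat v(s)-s$ lie in $[-\Gamma,2\Gamma]$. For $s\le-1/2$, we have $v(s)=0$ and

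$$0\le\hat v(s)\le\big(2\Gamma+\tfrac12(s+\tfrac12)\big)^+. \tag{9}$$

So $\hat v$ vanishes on a left half-line, and $|v-\hat v|\le3\Gamma$.

Let $v_0(s):=s+\varphi(s+1/2)$ for $s>-1/2$, and $v_0(s):=0$ otherwise. We split

$$v-\hat v=(v-\bar v)+(\bar v-v_0)+(v_0-\hat v).$$

By Lemmas 3.2 and 3.3, the primitives of the first two terms have oscillation at most $1/8$ and $172\kappa$.

The third term vanishes for $s\ge6\Gamma-1/2$. Its absolute value is at most $3\Gamma$ on $(-1/2,\,6\Gamma-1/2)$, and it is bounded by (9) further to the left. Its $L^1$ norm is therefore at most $18\Gamma^2+4\Gamma^2\le22\kappa$.

Altogether, the primitive of $v-\hat v$ has oscillation at most $194\kappa+1/8\le200\kappa$. Lemma 3.1 gives the bound $100\,\Gamma W|\Delta|f$.

In general, apply this result to $v(w_1s)/q_1$ and $\omega/w_1$. This replaces $\Gamma$, $W$ and $|\Delta|f$ by $\Gamma/q_1$, $W/w_1$ and $w_1|\Delta|f$. Multiplying the error by $q_1$ gives the stated bound. □

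**Example 3.1** In Example 2.2, let $\omega$ be uniform on $[0,k]$, so that $|\Delta|f=2/k$. Then

$$Q(0)\ge\frac k2+\frac1{2k}\sum_{j=0}^{k-1}\Big(1-\frac jk\Big)^2\ge\frac k2+\frac16 .$$

After the constraint is multiplied by $k$, the approximations of [8, 11] apply; see also [10, Definitions 2 and 3]. Both replace $v(s)$ by $(s+g)^+$, where $g$ is the mean or a value of the periodic Gomory remainder. Here that remainder is $\lceil ks\rceil/k-s\in[0,1/k)$.

Both approximations are therefore at most $k/2+1/k$ at $x=0$, and their error is at least $1/6-1/k$. By Theorem 3.1, the error of $\hat Q$ is at most $400/k$. ◁

### 3.3 Lower bounds

Let $\operatorname{dist}(Q)$ be the infimum of $\sup_x|Q(x)-\tilde Q(x)|$ over all convex functions $\tilde Q$. These may depend on the distribution in any way. For equally spaced points $x_0,x_1,x_2$ on a line,

$$4\operatorname{dist}(Q)\ge2Q(x_1)-Q(x_0)-Q(x_2). \tag{10}$$

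The first result shows that Theorem 3.1 is optimal up to its numerical factors. In particular, $W$ cannot be replaced by $w_1$.

**Proposition 3.1** *Let $k\ge2$ be even. Take two batches of sizes $1$ and $W=k+1/2$, with costs equal to sizes and no other variables, so that $\Gamma=1$. For every $B>0$,*

$$\sup_{f:\ |\Delta|f\le B}\operatorname{dist}(Q)\ge\min\Big\{\frac1{16},\frac{WB}{80}\Big\}.$$

PROOF. We have $v(s)=\lceil s\rceil$ on $[0,k]$ and $v(s)=\lceil2s\rceil/2$ on $[k,\infty)$. The mean of $\psi$ between consecutive integers is $1/2$ in the first range and $1/4$ in the second.

Fix $0<\beta<\min\{1,kB/4\}$. Let $\omega$ be uniform on $[0,k/2]$ with probability $\beta$, and uniform on $[-k-L,-k]$ otherwise. For large $L$,

$$|\Delta|f=4\beta/k+2(1-\beta)/L\le B .$$

Take $x_i=-ik/2$ for $i=0,1,2$. The second part of the distribution contributes nothing to $Q(x_i)$. So the right-hand side of (10) is $\beta(1-1/2-1/4)=\beta/4$. Let $\beta$ tend to its upper limit, and use $k\ge4W/5$. □

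The second result shows that the restriction to one constraint is essential.

**Proposition 3.2** *For every positive multiple $k$ of 4 there is an integer recourse model with two covering constraints and no side constraints, with the following properties. Its coefficients lie in $[0,2]$ and its costs in $(0,3]$. Its two right-hand sides are independent, with pdfs of total variation $8/k$. Its recourse function $Q_k$ satisfies*

$$\liminf_{k\to\infty}\operatorname{dist}(Q_k)\ge1/128 .$$

PROOF. Take the columns $(1,0)$, $(1+1/k,0)$, $(0,1)$ and $(0,1+1/k)$, each with cost equal to the sum of its entries. Add the columns $(i/k,j/k)$ for integers $0\le i,j\le k$, each with cost equal to the sum of its entries plus $\delta:=1/4$.

Let $\psi$ be as in Example 2.2, and let $s\in\mathbb R_+^2$. Without the added columns, the least cost of covering $s$ exceeds $s_1+s_2$ by $\psi(s_1)+\psi(s_2)$. With at least one added column, the least excess lies in $[\delta,\delta+2/k]$. Hence the value function is within $2/k$ of

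$$s_1+s_2+\delta-\big(\delta-\psi(s_1)-\psi(s_2)\big)^+ .$$

Let $\omega$ be uniform on $[0,k/4]^2$, and put $x_i=-(ik/4)(1,1)$ for $i=0,1,2$. For $s=\omega-x_i$, the variables $\psi(s_1)$ and $\psi(s_2)$ are independent. By Example 2.2, their common distribution converges as $k\to\infty$. On $[0,\delta)$, the limit consists of Lebesgue measure and an atom at 0 of mass $t_i=(2i+1)/8$. Therefore

$$\mathbb E\big(\delta-\psi(s_1)-\psi(s_2)\big)^+\longrightarrow\delta t_i^2+\delta^2t_i+\delta^3/6 .$$

The right-hand side of (10) thus tends to $\delta(t_0^2-2t_1^2+t_2^2)=1/32$. □

### 3.4 Representation by continuous simple recourse

Like the approximations in [5, 13], the function $\hat Q$ is obtained by dropping integrality and changing the distribution of demand.

**Corollary 3.1** *Under (i) and (ii), there is a random variable $\xi$ with finite mean, whose distribution depends only on $v$, such that*

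$$\hat Q(x)=\lambda\,\mathbb E\big[(\omega-\xi-x)^+\big],\qquad x\in\mathbb R,$$

*where $\xi$ is independent of $\omega$.*

PROOF. The convex function $\hat v$ vanishes on a left half-line, and $\hat v(s)-\lambda s$ is bounded on $\mathbb R_+$. Its right derivative, divided by $\lambda$, is therefore the distribution function of a random variable $\xi$ that is bounded below. Integration gives $\hat v(s)=\lambda\mathbb E[(s-\xi)^+]$. The mean of $\xi$ is finite, because $\lambda\mathbb E[\min\{s,\xi\}]=\lambda s-\hat v(s)$ stays bounded as $s\to\infty$. □

## 4. Approximate solution of the first-stage problem

Assume the hypotheses of Theorem 3.1, and let $\epsilon$ denote its error bound. By Corollary 3.1,

$$\min_{x\in X}\ cx+\hat Q(Tx)$$

is a continuous simple recourse problem. Its objective differs from the true objective by at most $\epsilon$ at every point. Hence the optimal values differ by at most $\epsilon$, and each of its optimal solutions is $2\epsilon$-optimal for the original problem. This holds for any feasible set $X$, with or without integer restrictions.

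Since $\hat Q-\epsilon$ is a convex minorant of $Q$, the convex hull of $Q$ is also within $2\epsilon$ of $Q$. If the second stage separates into several single-constraint problems that satisfy these hypotheses, then the bounds add, and only the marginal pdfs enter.

The perturbation $\xi$ has to be determined only once for a given second stage. Our construction obtains it from a limit of least squares fits to a knapsack value function. We make no claim about the complexity of this computation.

## 5. Summary and open questions

For single-constraint models satisfying (i) and (ii), we obtained a continuous simple recourse approximation with error at most $100\,\Gamma W|\Delta|f$. This extends the bound of [13], up to the numerical factor, from semi-periodic value functions to arbitrary real batch sizes and costs. The approximation follows the average rounding cost $M$ as it decreases, whereas those of [8, 11] use only the limiting periodic pattern. The order of the bound is optimal, and the same uniformity is impossible for two constraints.

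Two questions remain. The best numerical factor lies between $1/80$ and $100$, and we have not tried to optimize either value. Also, upper bounds on the numbers of batches are covered only through Example 2.1(b), where $W$ includes the total capacity of the bounded variables. We do not know whether the largest batch size would suffice in that case.
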